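# Scenario Decomposition in Fixed Dimension: Root-Exponential Convergence without Error Bounds

Claude

*Autonomous unpublished manuscript*

For convex $T$-stage programs with compact scenario sets, we give a bundle-like method that solves one Progressive Hedging subproblem per scenario at each iteration. It finds a policy that is optimal and non-anticipative up to $\varepsilon$ in at most $C\log^2(1/\varepsilon)$ iterations, null steps included. Once the ranges of costs and variables are normalized, $C$ depends only on $T$ and on the dimension $n$ of one scenario, exponentially in both. No error bound or constraint qualification is needed, and the number of scenarios plays no role. Conversely, for $T\ge3$ and $n=T+3$, every deterministic method solving one convex subproblem per scenario and iteration needs $\Omega\big((\log(1/\varepsilon)/\log\log(1/\varepsilon))^{2-1/(T-1)}\big)$ iterations on some problem with at most $1/\varepsilon$ scenarios. For such methods, a uniform linear rate is therefore impossible from three stages on, and $2$ is the smallest exponent valid for all horizons. Both bounds count rounds of subproblems and ignore the cost of coordination.

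*Keywords:* Bundle methods, progressive hedging, multistage stochastic programming, iteration complexity.

*2020 Mathematics Subject Classification:* 90C15, 90C25, 90C60, 65K05.

## 1. Introduction and motivation

A multistage stochastic program couples $S$ small problems, one per scenario, by forbidding decisions to use future information. Given $T$ stages, probabilities $p_s>0$, convex costs $f_s:\mathbb R^n\to\mathbb R$, nonempty compact convex sets $C_s$, and the non-anticipativity subspace $\mathcal N$, the problem is

$$
f^*=\min\Big\{\mathbb E[f(x)]:=\sum_{s=1}^Sp_sf_s(x_s)\ :\ x_s\in C_s\text{ for all }s,\ x\in\mathcal N\Big\}.\tag{1}
$$

The Progressive Hedging (PH) algorithm of Rockafellar and Wets [11] alternates separate proximal subproblems with a coordination step. Atenas and Sagastizábal [2] added a descent test on the dual function, which divides iterations into serious and null steps. They proved that serious steps converge linearly when the dual problem satisfies an error bound. The rate depends on the unknown constants of that bound, and null steps are not counted.

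This raises the question studied here. *How fast can scenario decomposition be if every step is counted, no error bound is assumed, and the guarantee must hold for any number of scenarios?*

We keep $n$ and $T$ fixed. Averaged PH iterates reach accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations when multipliers exist [6], and proximal methods cannot do better if the dimension grows with $1/\varepsilon$ [12]. For general convex costs, the bounds for dual dynamic programming are powers of $1/\varepsilon$ whose degree grows with the state dimension [7, 8, 13]. Interior-point methods depend logarithmically on the accuracy, but their iteration bound contains $\sqrt{nS}$. Dong, Jiang, Lee, Padmanabhan and Ye [5] need only $O(nS\log(nS/\varepsilon))$ subgradients in total, but these are requested sequentially and may be spread unevenly over scenarios.

To our knowledge, the best previous bound free of $S$ comes from nesting a cutting-plane method [9], one loop per coupled stage. It gives $O(\log^{T-1}(1/\varepsilon))$ rounds. This is a linear rate for two stages, and each further stage costs another logarithm.

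We show that this growth with the horizon is avoidable, but that linear convergence is out of reach.

- For every $T$, a bundle-like method needs $O(\log^2(1/\varepsilon))$ iterations (Theorem 5.2). Equivalently, $k$ iterations suffice for accuracy $\exp(-c\sqrt k)$, with $c=c(n,T)$. This improves on nesting for all $T\ge4$.
- For $T\ge3$, no deterministic decomposition method has a bound, uniform in $S$, with exponent below $2-1/(T-1)$ (Theorem 5.3). This covers arbitrary penalty rules, descent tests and bundles.

The upper bound starts from dual ascent, as in [2]. A dual iterate rewrites the objective as a sum of nonnegative reduced costs. To make a serious step, it suffices to certify a fixed fraction of the minimum of that sum. We show that this takes only logarithmically many null steps, whatever the depth of the tree.

Section 2 fixes the setting, and Section 3 proves a truncation property of reduced costs. The method is stated in Section 4 and analyzed in Section 5. Section 6 discusses limitations, and Appendix A proves the lower bound.

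## 2. Scenario decomposition

### 2.1. Notation and some definitions

We write $|\cdot|$ for the Euclidean norm, $\langle x,w\rangle_S=\sum_sp_sx_s^\top w_s$, and $\|\cdot\|_S$ for the associated norm. The projection $P_{\mathcal N}$ takes conditional expectations. The dual function is

$$
h(w)=-\sum_sp_s\min_{y\in C_s}\{f_s(y)+w_s^\top y\},
$$

and $-h(w)\le f^*$ for all $w\in\mathcal N^\perp$.

Each $x_s$ consists of $T$ nonempty blocks. A *node* of stage $t$ is a class of scenarios that must share their $t$-th block. Stage 1 has one node, the root. We attach the scenarios themselves as nodes of stage $T+1$, with an empty block. The probability of node $v$ is $p_v$. A vector $w$ lies in $\mathcal N^\perp$ exactly when, for each node $v$ of each stage $t\le T$, the $t$-th block of $\sum_{s\in v}p_sw_s$ vanishes.

Our only assumption is

$$
\text{(1) is feasible},\qquad C_s\subseteq X:=[-1,1]^n,\qquad 0\le f_s\le1\text{ on }C_s.\tag{2}
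$$

The last two conditions can always be met by shifting and rescaling.

**Definition 2.1.** (Approximate solutions) A vector $y\in\prod_sC_s$ is an *$\varepsilon$-solution* if $\|y-P_{\mathcal N}y\|_S\le\varepsilon$ and $\mathbb E[f(y)]\le f^*+\varepsilon$.

**Definition 2.2.** (Decomposition methods) A *decomposition method* knows the tree, the probabilities and $\varepsilon$. In one *iteration* it chooses, for each $s$, a closed convex function $g_s$ whose domain meets $C_s$. It receives some minimizer $y_s$ of $f_s+g_s$ over $C_s$, the value $f_s(y_s)$, and the subdifferential at $y_s$ of $f_s$ plus the indicator of $C_s$. All other computations are free.

An iteration of PH is of this kind, for any scalar or matrix penalty. An iteration of the method in [2] amounts to two.

We use two classical facts about convex bodies of dimension $m\le n$.

- **(F1)** If $y$ is the centroid of $Y$, then $y-\frac1n(Y-y)\subseteq Y$ (Minkowski and Radon; see [10]).
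- **(F2)** Let $Y=-Y$, and let $d^1,\dots,d^m\in Y$ maximize $|\det(d^1,\dots,d^m)|$. By Cramer's rule, every point of $Y$ has coordinates in $[-1,1]$ in this *Auerbach basis*. This holds in any finite dimension.

### 2.2. A penalized problem and its reduced costs

Fix $\varepsilon\in(0,\frac12]$ and put $\mu=4/\varepsilon^2$. For $z\in X$ define

$$
\psi_s(z)=\min_{y\in C_s}\Big\{f_s(y)+\frac\mu2|y-z|^2\Big\},\qquad \varphi_s(z)=\psi_s(z)+\frac{\varepsilon}{2n}|z|^2.\tag{3}
$$

The minimization is a PH subproblem with zero multiplier. Its solution $y$ gives $\psi_s(z)$ and $\nabla\psi_s(z)=\mu(z-y)$, hence a cut. The *model* $\check\varphi_s\le\varphi_s$ is obtained by replacing $\psi_s$ with the maximum of $0$ and all cuts collected so far. On $X$, the subgradients of $\varphi_s$ and $\check\varphi_s$ have entries bounded by $3\mu$.

Let $\mathcal X=\mathcal N\cap X^S$, and let $x^*$ minimize $\mathbb E[\varphi]$ over $\mathcal X$, with value $\varphi^*$. By (2), $\varphi^*\le f^*+\varepsilon/2\le2$. The *master problem* is

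$$
\min_{x\in\mathcal X}\mathbb E[\check\varphi(x)].\tag{4}
$$

**Lemma 2.3.** (Multipliers) *If $\check x$ solves (4), there is $w\in\mathcal N^\perp$, with entries bounded by $6\mu$, such that each $\check x_s$ minimizes $\check\varphi_s(z)+w_s^\top z$ over $X$. The same holds for $\varphi$ and $x^*$, with a multiplier $w^*$.*

*Proof.* Choose $g_s\in\partial\check\varphi_s(\check x_s)$ with $\langle g,x-\check x\rangle_S\ge0$ on $\mathcal X$. The same inequality holds for $\bar g=P_{\mathcal N}g$. The blocks of different nodes range independently over cubes, so $\bar g_s^\top(z-\check x_s)\ge0$ for all $s$ and all $z\in X$. Take $w=\bar g-g$. The proof for $\varphi$ is identical. □

Suppose (4) has been solved, with solution $\check x$, multiplier $w$ and value $\lambda$. Freeze the numbers $\lambda_s=\check\varphi_s(\check x_s)$, and define the *reduced costs* and their models by

$$
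c_s(z)=p_s\big[\varphi_s(z)-\lambda_s+w_s^\top(z-\check x_s)\big],\qquad
\check c_s(z)=p_s\big[\check\varphi_s(z)-\lambda_s+w_s^\top(z-\check x_s)\big].
$$

Further cuts increase $\check c_s$ and leave $c_s$ unchanged. With $\Gamma=16n\mu$, Lemma 2.3 gives

$$
0\le\check c_s\le c_s\le\Gamma p_s\ \text{ on }X,\qquad \min_{x\in\mathcal X}\sum_sc_s(x_s)=\Delta:=\varphi^*-\lambda.\tag{5}
$$

## 3. Truncating reduced costs on a tree

Every policy in $\mathcal X$ has total reduced cost at least $\Delta$. Different policies could conceivably pay this cost in entirely different scenarios, so that cuts found at one trial point would be of little use at the next. The following result limits this effect. Throughout Sections 3–5, let $a=2n+2$.

**Theorem 3.1.** (Truncation) *There are numbers $\beta_s\ge0$ with $\sum_s\beta_s\le a^T\Delta$ such that*

$$
\sum_s\min\{c_s(x_s),\beta_s\}\ge\Delta\qquad\text{for all }x\in\mathcal X.
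$$

*Proof.* By Lemma 2.3, the affine function

$$
\ell_s(z)=p_s\big[\varphi_s(x_s^*)-\lambda_s-(w_s^*)^\top(z-x_s^*)+w_s^\top(z-\check x_s)\big]
$$

lies below $c_s$ on $X$. Since $c_s\ge0$, also $(\ell_s)_+\le c_s$. Put $\ell_v=\sum_{s\in v}\ell_s$. Because $w-w^*\in\mathcal N^\perp$, the function $\ell_v$ depends only on the blocks preceding the stage of $v$. At the root it equals $\Delta$.

Fix a node $v$ of stage at most $T$, and let $u$ range over its children. The vectors $\xi=(\ell_u(z))_u$, $z\in\mathbb R^n$, span a space of dimension at most $n+1$. Take an Auerbach basis $(d^i)$ of its $\ell_1$ unit ball, and put $\pi_u=\sum_i|d^i_u|/(n+1)$. Then

$$
\sum_u\pi_u\le1,\qquad |\xi_u|\le(n+1)\pi_u\|\xi\|_1.
$$

Suppose $\sum_u\xi_u>0$, and put $m=\sum_u(\xi_u)_+$. Then $\|\xi\|_1\le2m$, so $(\xi_u)_+\le a\pi_um$. For every $\beta\ge0$ it follows that

$$
\sum_u\min\{(\xi_u)_+,a\pi_u\beta\}\ \ge\ m\min\{1,\beta/m\}\ \ge\ \min\{(\ell_v(z))_+,\beta\}.\tag{6}
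$$

The inequality between the outer terms is trivial if $\sum_u\xi_u\le0$.

Set $\beta_{\rm root}=\Delta$ and $\beta_u=a\pi_u\beta_v$. Over the $T$ generations of the tree, the total grows by at most $a^T$. For a non-anticipative $x$, the functions $\ell_u$ of siblings are evaluated at a common point. Applying (6) from the root downward proves the claim. □

The weights $\pi_u$ are the well-conditioned-basis weights used in $\ell_1$ regression [4]. The numbers $\beta_s$ enter only the analysis.

## 4. A bundle method with budgets

The method uses the constants

$$
\theta=(4n^2)^{-(T+1)},\qquad \eta=\frac{\log(1+\theta^n)}{4nTa^{T+1}},\qquad B=\Big(\frac{5n}{1-e^{-\eta}}\Big)^T,
$$

and a target $\gamma\in(0,1]$ for the increase of $\lambda$.

### 4.1. Building the trial point

Define model value functions by backward recursion:

$$
G_s=Q_s=\check c_s,\qquad G_v=\sum_{u\text{ child of }v}Q_u,\qquad Q_v(z)=\min_yG_v(z,y).
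$$

Here $z$ collects the blocks of the ancestors of $v$, and $y$ is the block of $v$, ranging over its cube. These functions are convex and continuous, take values in $[0,\Gamma p_v]$, and increase when cuts are added. The number $Q_{\rm root}$ is the current value of (4) minus $\lambda$.

Assume $Q_{\rm root}\le\gamma/2$. A *pass* assigns to each node a budget $b_v$, a region $P_v$ and a center $z_v$, from the root downward. Start with $b_{\rm root}=\gamma$. At a node $v$ with parent $\bar v$, set

$$
P_v=\{(z,y):z\in P_{\bar v},\ G_v(z,y)\le b_v\},\qquad z_v=(z_{\bar v},y_v),
$$

where $y_v$ is the centroid of the slice $Y_v=\{y:(z_{\bar v},y)\in P_v\}$. The component $z$ is absent at the root, and $y$ is absent at scenarios.

If $v$ has children, take an Auerbach basis $(d^i)$ of $(P_v-z_v)\cap(z_v-P_v)$. Give each child $u$ the budget

$$
b_u=\max\Big\{e^{-\eta}b_u^{\rm old},\ \gamma p_u,\ 2\max_{i,\pm}Q_u(z_v\pm d^i)\Big\},\tag{7}
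$$

where $b_u^{\rm old}$ is its budget in the previous pass, or $0$ in the first. The trial point is $(z_s)_s\in\mathcal X$.

**Proposition 4.1.** (Properties of a pass) *For fixed $\gamma$ and fixed reduced costs, successive passes are well defined as long as $Q_{\rm root}\le\gamma/2$. At every node $v$:*

(i) *$\gamma p_v\le b_v\le2\Gamma p_v$, and moreover $\sum_sb_s\le B\gamma$;*

(ii) *$G_v(z_v)\le(1-1/a)b_v$;*

(iii) *$P_v$ contains the ambient cube shrunk about $z_v$ by the factor $\gamma/(a\Gamma)$;*

(iv) *$z_v-\theta(P_v-z_v)\subseteq P_v$.*

*Proof.* We argue by induction on the stage $t$, and prove (iv) with $\theta_t=(4n^2)^{-t}\ge\theta$. The individual bounds in (i) follow from (7).

By (7) and convexity, $Q_v\le b_v/2$ on the convex hull $D\subseteq P_{\bar v}$ of the points $z_{\bar v}\pm d^i$. In particular $Q_v(z_{\bar v})\le b_v/2$, and at the root this holds by assumption. Thus $Y_v$ is a convex body, unless $v$ is a scenario, in which case (ii) is immediate. By (F1), $y_v$ is a convex combination of points of $Y_v$ that gives weight $1/(n+1)$ to any prescribed one. Prescribing a minimizer of $G_v(z_{\bar v},\cdot)$ yields (ii).

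Item (iii) follows by convexity from (ii) and from $G_{v'}\le(\Gamma/\gamma)b_{v'}$, applied to $v$ and all its ancestors $v'$.

At the root, (iv) follows from (F1). Otherwise let $(z,y)\in P_v$ and $m=\theta_{t-1}/n$. By induction and (F2), the point $z^-=z_{\bar v}-m(z-z_{\bar v})$ lies in $D$. Hence $(z^-,y^-)\in P_v$ for some $y^-$, and

$$
\frac{m(z,y)+(z^-,y^-)}{1+m}\in\{z_{\bar v}\}\times Y_v.
$$

Using (F1) again, $z_v$ is a convex combination of points of $P_v$ in which $(z,y)$ has weight at least $m/(2n+2)\ge\theta_t$. This proves (iv). Together, (iii) and (iv) show that the body used in (7) has nonempty interior.

Finally, nonnegativity of the $Q_u$ gives

$$
\sum_u\max_{i,\pm}Q_u(z_v\pm d^i)\le\sum_{i,\pm}G_v(z_v\pm d^i)\le2nb_v.
$$

Suppose the budgets of stage $t$ sum to at most $B_t\gamma$ in all passes, where $B_t\ge1$. By (7), those of stage $t+1$ then sum to at most $(1+4nB_t)\gamma/(1-e^{-\eta})$ in all passes. Starting from $B_1=1$ completes (i). □

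### 4.2. Statement of the algorithm

**Algorithm 1: Bundle method with budgets**

1. **Initialization:** Start with no cuts. Set $\gamma=1$ and $\texttt{TOL}=\varepsilon^3/(300n^2\mu^2)$.
2. **Dual update:** Solve (4) to obtain $(\check x,w,\lambda)$ and the reduced costs. Reset all old budgets to $0$.
3. **Stopping test:** If $4B\gamma\le\texttt{TOL}$, solve (3) at $\check x_s$ for each $s$. Return the minimizers $y=(y_s)$ and $w$.
4. **Run:** Repeat up to $K(\gamma)=\lfloor\frac2\eta\log(a\Gamma/\gamma)\rfloor+1$ times:
   - make a pass, solve (3) at $z_s$ for each $s$, and add the cuts;
   - if the value of (4) exceeds $\lambda+\gamma/2$, declare a *serious step* and go to 2; otherwise declare a *null step*.
5. **Target update:** Replace $\gamma$ by $\gamma/2$ and go to 2.

Each serious or null step is one iteration in the sense of Definition 2.2.

## 5. Convergence analysis

### 5.1. Runs of null steps

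The next proof finds one scenario that is cut in a fixed fraction of all steps, and then applies the volume argument of the center-of-gravity method [9] to that scenario alone. The first idea is in the spirit of Clarkson's algorithm [3], where some member of a fixed basis is violated in every round.

**Lemma 5.1.** (Null steps certify a small gap) *If a run consists of $K=K(\gamma)$ null steps, then $\Delta<2B\gamma$.*

*Proof.* Suppose $\Delta\ge2B\gamma$. Use a superscript $k$ for the objects of the $k$-th pass. Since the last step is null, pass $K+1$ is also defined.

Say that $s$ is *hit* at step $k$ if $c_s(z_s^k)>b_s^{k+1}$. By Theorem 3.1 and Proposition 4.1(i),

$$
\sum_{s\text{ hit at }k}\beta_s\ \ge\ \Delta-B\gamma\ \ge\ \Delta/2.
$$

Sum over $k\le K$ and use $\sum_s\beta_s\le a^T\Delta$. Some scenario $s$ is then hit at least $K/(2a^T)$ times. Fix it, and write $P^k=P_s^k\subset\mathbb R^n$ and $z^k=z_s^k$.

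Let $\rho_k$ be the largest of $1$ and the ratios $b_v^{k+1}/b_v^k$ over the $T$ non-root nodes on the path to $s$. Each $\log b_v^k$ stays in an interval of length $\log(2\Gamma/\gamma)$ and decreases by at most $\eta$ per step. Therefore

$$
\sum_{k\le K}\log\rho_k\le T\big(\eta K+\log(2\Gamma/\gamma)\big).\tag{8}
$$

Let $z\in P^{k+1}$. Since models increase, $G_v^k(z)\le\rho_kb_v^k$ for every $v$ on the path, where $z$ is truncated to the relevant blocks. By Proposition 4.1(ii) and convexity, $z^k+(z-z^k)/(1+a(\rho_k-1))$ belongs to $P^k$. Consequently,

$$
P^{k+1}\subseteq z^k+\rho_k^{\,a}(P^k-z^k).\tag{9}
$$

If $s$ is hit at step $k$, then $z^k\notin P^{k+1}$, because the new model is exact at $z^k$. So $P^{k+1}$ lies in a closed half-space $H$ with $z^k$ on its boundary. By Proposition 4.1(iv), the part of $P^k$ opposite to $H$ has volume at least $\theta^n\operatorname{vol}(P^k\cap H)$. Thus (9) gives

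$$
\operatorname{vol}P^{k+1}\le\rho_k^{\,an}\operatorname{vol}P^k
$$

at every step, with an extra factor $(1+\theta^n)^{-1}$ at each hit.

Combining this with (8) and the definition of $\eta$,

$$
\log\frac{\operatorname{vol}P^{K+1}}{\operatorname{vol}P^1}\le anT\big(\eta K+\log(2\Gamma/\gamma)\big)-2anT\eta K.
$$

By Proposition 4.1(iii), the left-hand side is at least $-n\log(a\Gamma/\gamma)$. Hence $\eta K\le2\log(a\Gamma/\gamma)$, contradicting the choice of $K$. □

### 5.2. Serious steps and the total count

**Theorem 5.2.** (Uniform convergence rate) *Assume (2) and let $0<\varepsilon\le\frac12$. The following holds for Algorithm 1.*

(i) *Every serious step multiplies the gap $\varphi^*-\lambda$ of the penalized problem by at most $1-1/(8B)$.*

(ii) *The method stops after at most $C\log^2(1/\varepsilon)$ iterations, where $C=(2n)^{O(nT^2)}$ depends only on $n$ and $T$.*

(iii) *The output $y$ is an $\varepsilon$-solution, and $w\in\mathcal N^\perp$ certifies its cost: $\mathbb E[f(y)]+h(w)\le\varepsilon$.*

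*Proof.* At each dual update we have $\Delta\le4B\gamma$. Initially this holds because $\Delta\le2$. It persists because $\lambda$ never decreases, and because $\gamma$ is halved only when Lemma 5.1 applies. A serious step reduces $\Delta$ by more than $\gamma/2\ge\Delta/(8B)$, which proves (i).

It also follows that each value of $\gamma$ is used in at most $8B+1$ runs. Runs occur only for $\gamma>\texttt{TOL}/(4B)$. There are thus $O(\log(B/\texttt{TOL}))$ values of $\gamma$, and each run has $O(\eta^{-1}\log(a\Gamma B/\texttt{TOL}))$ steps. This proves (ii).

At termination, $\Delta\le\texttt{TOL}$. The master objective is strongly convex with modulus $\varepsilon/n$ and lies below $\mathbb E[\varphi]$, so $\|\check x-x^*\|_S^2\le2n\Delta/\varepsilon$. Each $\varphi_s$ is $3\mu\sqrt n$-Lipschitz on $X$. Hence

$$
\mathbb E[f(y)]+\frac\mu2\|y-\check x\|_S^2\le\mathbb E[\varphi(\check x)]\le\lambda+\Delta+3\mu n\sqrt{2\Delta/\varepsilon}\le\lambda+\frac\varepsilon2.
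$$

For $z\in C_s$ we have $f_s(z)\ge\psi_s(z)\ge\check\varphi_s(z)-\varepsilon/2$. Lemma 2.3 and $\langle w,\check x\rangle_S=0$ then give $-h(w)\ge\lambda-\varepsilon/2$. Therefore

$$
\mathbb E[f(y)]+\frac\mu2\|y-\check x\|_S^2\le-h(w)+\varepsilon\le f^*+\varepsilon.
$$

Since $f_s\ge0$ on $C_s$ and $f^*\le1$, this also yields $\|y-\check x\|_S^2\le3/\mu\le\varepsilon^2$. As $\check x\in\mathcal N$, item (iii) follows. □

### 5.3. No method has a uniform linear rate

Theorem 5.2(i) gives serious steps a linear rate that does not depend on the data. The next result, proved in Appendix A, shows that this cannot be achieved for all steps together.

**Theorem 5.3.** (Lower bound) *For each $T\ge3$ there are $c,\varepsilon_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$ and every deterministic decomposition method, there is a $T$-stage problem satisfying (2), with $n=T+3$ and at most $1/\varepsilon$ equiprobable scenarios, on which the method does not return an $\varepsilon$-solution within*

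$$
c\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{2-\frac1{T-1}}
$$

*iterations. This remains true if all scenarios have the same feasible set and that set is known to the method.*

In particular, no exponent smaller than $2$ can replace the one in Theorem 5.2(ii) for all $T$.

## 6. Final remarks

In fixed dimension, the cost of accuracy does not compound along the stages. It is logarithmic for two stages, superlogarithmic from three stages on, and never worse than the square of the logarithm. For a given $T\ge3$, the exact exponent lies between $2-1/(T-1)$ and $2$, and we leave it open. The lower bound is proved only for deterministic methods.

Algorithm 1 is a theoretical device. Its constant is exponential in $n$ and $T$, and its coordination step computes centroids and Auerbach bases from the full bundle. Whether the same rate can be attained with a practical master problem is a natural next question.

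Theorem 5.3 is consistent with [2], whose constants depend on the instance. It is also consistent with [5], which spends logarithmically many evaluations per scenario on average. It shows that a deterministic method cannot always schedule those evaluations as logarithmically many rounds with one evaluation per scenario.

## A. Proof of Theorem 5.3

The proof uses a resisting oracle [9]. Pairs of scenarios contain many two-party puzzles, each hiding a number. The puzzle is a variant of the two-curve intersection problem studied in [1]. There are too many puzzles to solve in advance. In each phase, the adversary makes an unsolved one determine the location of the first-stage solution at the next scale.

Symbols introduced in this appendix are independent of those in Sections 3–5.

### A.1. The family of problems

Let $q=T-2$ and $\kappa=q+47$. For a large integer $I$, put

$$
k=I^q,\qquad J=kI,\qquad K=kJ.
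$$

There will be $J$ phases of $k$ iterations. Let $\eta$ be the largest power of two not exceeding $1/(8J(\kappa+2))$. With a small absolute constant $c_0\le\frac14$, put $M_0=2c_0^{-8k-1}$, and let $M$ be the least power of two with $M\ge\kappa+4M_0$. Finally let

$$
R=1+8I+\lceil2J\log_M(128K/\eta)\rceil=O(I\log I).
$$

Implied constants depend only on $T$.

A *label* is a tuple $P=(j,i_1,\dots,i_q)$ of integers with $1\le j\le R$ and $(q-t)I<i_t\le(q-t+1)I$. We call $j$ its *row*, so each row has $I^q$ labels. With $A=2q+7$, the coefficients of $P$ are

$$
a_1=M^{A^2i_1+A(j\bmod A)},\qquad a_t=M^{A^2i_t}\ \ (2\le t\le q),\qquad a_{q+1}=1,
$$

$$
a_0=M^{-j}a_1,\qquad \sigma=(a_0a_1\cdots a_q)^{1/(q+2)}.
$$

Thus $a_{t+1}/a_t\le1/M$ for $1\le t\le q$. Let $\bar a$ be the largest $a_1$ over all labels, and put $\delta_{\min}=M^{-R}/4$ and $D=\bar aM^R$.

Each node of stage at most $q$ has $\bar a/\eta$ children. Nodes of stage $q+1$ are called *sites*. Each site contains two scenarios, marked $+$ and $-$, which are distinguished at stage $T$. All scenarios are equiprobable and have the following feasible set, a product over stages.

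| Stage | Variables | Constraints |
|---|---|---|
| $1$ | $(\tau,\omega)$ | $\tau^2\le\omega\le1$ |
| $t=2,\dots,q$ | $\delta_t$ | $\delta_{\min}\le\delta_t\le D$ |
| $q+1$ | $(\rho,\alpha,\zeta)$ | $\lvert\alpha\rvert\le\rho\le D$, $\ \lvert\zeta\rvert\le2\rho$ |
| $T$ | one scalar | equal to $0$ |

The data of a site are:

- a concave function $\delta_1(\tau,\omega)\ge\delta_{\min}$, initially $\delta_{\min}+\omega-\tau^2$;
- a convex penalty $\Pi\ge0$, initially $0$;
- for each label, two convex functions $\chi_P^\pm:[-1,1]\to[-2,2]$, initially $\xi\mapsto\xi^2$.

With $\delta_0=1$, its two scenario costs are

$$
f^\pm=\omega+\sum_{t=2}^q\delta_t+\Pi+\max\Big\{W,\ \max_Pg_P^\pm\Big\},\qquad W=\frac{\rho^{q+2}}{M\delta_1\cdots\delta_q},
$$

$$
g_P^\pm=\sigma\Big[\kappa\rho+M_0\big(\rho\chi_P^\pm(\alpha/\rho)\mp\zeta\big)_+\Big]-\sum_{t=0}^qa_t\delta_t.
$$

The perspective term is $0$ at $\rho=0$. By the arithmetic-geometric mean inequality, $W$ is convex in $(\rho,\delta_1,\dots,\delta_q)$, and it is nonincreasing in $\delta_1$. So $f^\pm$ is convex and nonnegative. All changes made below keep it bounded and Lipschitz with constants $M^{O(R)}$, so it extends to a finite convex function on $\mathbb R^n$.

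A point *touches* $P$, at a given site, if

$$
W+\sum_{t=0}^qa_t\delta_t\le M\sigma\rho.
$$

This forces $\rho>0$. Near a point that does not touch $P$, we have $g_P^\pm<W$ whatever the functions $\chi_P^\pm$, since $M\ge\kappa+4M_0$.

**Lemma A.1.** (Separation of labels) *A point touches at most one label.*

*Proof.* The $q+2$ numbers $W,a_0\delta_0,\dots,a_q\delta_q$ have product $(\sigma\rho)^{q+2}/M$. At a touching point each is at most $M\sigma\rho$, and hence at least $M^{-q-2}\sigma\rho$. So $a_t$ is within a factor $M^{q+3}$ of $W/\delta_t$, which does not depend on the label. Corresponding coefficients of two touched labels are therefore within a factor $M^{2q+6}<M^A$.

The exponents of $a_1,\dots,a_q$ are multiples of $A$, so these coefficients coincide. Then the indices $i_t$ coincide, and the rows are congruent modulo $A$. Comparing $a_0$ shows that the rows are equal. □

### A.2. Hiding a number

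The adversary answers subproblems one at a time, using the current costs, and *records* each returned point at its site. It changes a scenario's cost only in ways that leave it unchanged near all points already returned for that scenario. By convexity, all earlier answers then remain valid.

**Lemma A.2.** (Sealing) *The adversary can maintain the following option. If at most $4k$ recorded points of a site touch $P$, then for any $\beta\in[0,1]$ it can* seal *the label, fixing $\chi_P^\pm$ permanently with $\min(\chi_P^++\chi_P^-)=2\beta/M_0$.*

*Proof.* For each site and unsealed label, maintain an open window $(\xi_0-\varrho,\xi_0+\varrho)$, initially $(-1,1)$, with two properties. First, on the window, $(\chi_P^\pm)''=2$ and $\chi_P^++\chi_P^-=2(\xi-\xi_0)^2$. Second, no recorded point touching $P$ has its ratio $\alpha/\rho$ in the window. Changes of $\chi_P^\pm$ with compact support in the window do not affect the costs near recorded points.

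Fix a smooth cutoff $\phi$ with compact support in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Suppose a new point of one scenario touches $P$. Choose $\xi_1=\xi_0\pm c_0\varrho$ so that $(\xi_1-c_0\varrho,\xi_1+c_0\varrho)$ avoids its ratio. To the function $\chi_P$ of the *other* scenario, add

$$
\phi\Big(\frac{\xi-\xi_0}{\varrho}\Big)\big[2(\xi-\xi_1)^2-2(\xi-\xi_0)^2\big].
$$

The bracket is affine, with size $O(c_0\varrho^2)$ and slope $O(c_0\varrho)$ on the window. The added term therefore has second derivative $O(c_0)$. For small $c_0$, convexity and the bound $|\chi_P^\pm|\le2$ are preserved through all updates. Both properties hold for the new window, with center $\xi_1$ and radius $c_0\varrho$.

After at most $4k$ touches, $\varrho\ge c_0^{4k}$, so $2\beta/M_0\le c_0\varrho^2$. To seal, add $(2\beta/M_0)\,\phi((\xi-\xi_0)/\varrho)$ to $\chi_P^+$. Convexity is again preserved. The sum $\chi_P^++\chi_P^-$ has a local, hence global, minimum at $\xi_0$, with the required value. □

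### A.3. Making a hidden number matter

Let $P$ be a label whose row satisfies $M^{-j}\le r^2<M^{1-j}$, so that $a_0\le a_1r^2<Ma_0$. Given $\bar\tau$, write $u=\tau-\bar\tau$ and define two affine functions of $(\tau,\omega)$:

$$
\ell=r^2-(u+r/2)^2-(\omega-\tau^2),\qquad d=\delta_{\min}+(u-r/2)^2+(\omega-\tau^2).
$$

To *activate* a site with $(P,\bar\tau,r)$ is to set

$$
\delta_1=\delta_{\min}+\omega-\tau^2+(r-|u+r/2|)_+^2,\qquad \Pi=(\kappa+1)(a_1\ell-\sigma\rho)_+.
$$

This changes the costs only where $-3r/2<u<r/2$. The new $\delta_1$ is concave and equals $d$ for $|u|\le r/2$. Hence $\delta_1\le d$ everywhere.

A *group* for $P$ is chosen as follows. Select a fraction $\eta a_2/a_1$ of the children of the root. For $t=2,\dots,q$, select a fraction $a_{t+1}/a_t$ of the children of each selected node of stage $t$. These fractions give whole numbers of children. The selected sites have total probability $\eta/a_1$, and conditional probability $1/a_t$ below each selected node of stage $t$.

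Let $V(\tau,\omega)$ be the optimal expected cost for a given first-stage decision.

**Lemma A.3.** (First-stage value) *Suppose several groups lie below disjoint sets of stage-2 nodes. Let the sites of group $i$ be activated with $(P_i,\bar\tau_i,r_i)$, and let $P_i$ be sealed there with a common $\beta_i$. If no other site is activated, then*

$$
V(\tau,\omega)\ge\omega+\eta\sum_i\big[(\kappa+\beta_i)\ell_i-d_i\big]+\text{const},\tag{10}
$$

*with equality when $\omega=\tau^2$ and $|\tau-\bar\tau_i|\le r_i/4$ for all $i$.*

*Proof.* At a non-activated site, the maximum in $f^\pm$ is nonnegative and vanishes at $\rho=0$. At an unselected node of stage $2,\dots,q$, the choice $\delta_t=\delta_{\min}$ is then optimal. These nodes contribute only a constant.

At a site of a group, sealing gives

$$
\Pi+\tfrac12(g_P^++g_P^-)\ \ge\ \Pi+(\kappa+\beta)\sigma\rho-\sum_{t=0}^qa_t\delta_t\ \ge\ a_1\big[(\kappa+\beta)\ell-d\big]-a_0-\sum_{t=2}^qa_t\delta_t.
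$$

After averaging over the group, the terms $-a_t\delta_t$ cancel the costs $\delta_t$ of the selected nodes exactly. This proves (10).

For equality, let $\omega=\tau^2$ and $|u|\le r/4$. Then $\frac7{16}r^2\le\ell\le r^2$ and $\frac1{16}r^2\le d\le r^2$. With $\xi_0$ minimizing $\chi_P^++\chi_P^-$ at the site, choose

$$
\delta_t=a_1\ell/a_t\ \ (2\le t\le q),\qquad \rho=a_1\ell/\sigma,\qquad \alpha=\rho\xi_0,\qquad \zeta=\rho\chi_P^+(\xi_0).
$$

This choice is feasible and non-anticipative, and makes both inequalities above equalities. Moreover,

$$
W=\frac{(a_1\ell)^3}{Ma_0a_1d}\le16a_1r^2,\qquad g_P^\pm\ge(\kappa-q+1)a_1\ell-a_1d-a_0\ge19a_1r^2.
$$

So $g_P^\pm>W$, and the point touches $P$. By Lemma A.1 it touches no other label. The maximum in $f^\pm$ therefore equals $g_P^\pm$. □

### A.4. The adversary

Each site records at most $2K$ points in $K$ iterations. Call a label *spoiled* if, at more than $1/8$ of the sites, it has been touched more than $2k$ times. By Lemma A.1, at most $J$ labels are touched that often at any one site. Hence at most $8J$ labels are ever spoiled, and at most $8J/I^q=8I$ rows become entirely spoiled.

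At the start of each phase, the adversary holds numbers $\bar\tau$ and $r$ such that:

(a) on the parabola $\omega=\tau^2$, the right-hand side of (10) equals $b(\tau-\bar\tau)^2+\text{const}$, and (10) is an equality there for $|\tau-\bar\tau|\le r/4$;

(b) at most $1/8$ of the sites have a recorded point with $|\tau-\bar\tau|<2r$.

Here $b$ is also the coefficient of $\omega$ in (10). Each group lowers it by at most $\eta(\kappa+2)$, so $b\in[\frac78,1]$ throughout. Initially $\bar\tau=0$ and $r=1/4$.

*Choosing a label.* While the row of $r^2$ is entirely spoiled, divide $r^2$ by $M$. This preserves (a) and (b). Then choose an unspoiled label $P$ in the current row.

*Choosing a group.* Call a site *available* if it has no recorded point as in (b), has touched $P$ at most $2k$ times, and lies below no previously selected stage-2 node. Previous groups occupy a fraction at most $J\eta\le1/8$ of the stage-2 nodes, so at least half of the sites are available.

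If a fraction at least $p$ of the sites below a node is available, then at least a fraction $p/2$ of its children have an available fraction at least $p/2$. Apply this from the root downward. All the fractions required for a group are at most $1/M\le2^{-q-1}$, so there is a group for $P$ consisting of available sites. Activate them with $(P,\bar\tau,r)$, which changes nothing near recorded points.

*Running the phase.* Answer $k$ iterations. At the sites of the group, $P$ has now been touched at most $4k$ times, so it can be sealed with any common $\beta\in[0,1]$. The new right-hand side of (10), restricted to the parabola, is minimized at $\bar\tau+u(\beta)$, where

$$
u(\beta)=\frac{\eta(\kappa+\beta-1)\,r}{2\,(b-\eta(\kappa+\beta+1))}.
$$

The denominator lies in $[1,2]$ and decreases with $\beta$. Therefore

$$
0<u(\beta)\le r/8,\qquad u(1)-u(0)\ge\eta r/2.\tag{11}
$$

Put $r'=\eta r/(128K)$. For $u$ uniform in $[u(0),u(1)]$, the expected number of points of a site with $|\tau-\bar\tau-u|<2r'$ is at most $2K\cdot4r'/(\eta r/2)=1/8$. So some $\beta$ makes (b) hold for $(\bar\tau+u(\beta),r')$. Seal with this $\beta$. Lemma A.3 and (11) give (a) for the same pair.

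Over all phases, $r^2$ is divided by $M$ at most $8I$ times, and by $(128K/\eta)^2$ at most $J$ times. By the choice of $R$, we always have $r^2\ge M^{-R}$, so the required rows exist.

*Conclusion.* At the end of phase $J$, seal with either $\beta=0$ or $\beta=1$. The two resulting problems are both consistent with all answers given in the $K$ iterations, so the method returns the same $y$ for both. Each satisfies

$$
V(\tau,\omega)\ge f^*+\tfrac12\big(\tau-\bar\tau-u(\beta)\big)^2.
$$

The common feasible set is a product of convex sets over stages, so $x=P_{\mathcal N}y$ is a feasible policy whenever $y$ is scenario-wise feasible. By (11), in one of the two problems the cost of $x$ exceeds $f^*$ by at least $\eta^2r^2/32=M^{-O(R)}$.

The costs are $M^{O(R)}$-Lipschitz, and rescaling to (2) changes all quantities by factors $M^{O(R)}$. Hence, for a constant $C'$ depending only on $T$, the vector $y$ is not an $\varepsilon$-solution of that problem whenever

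$$
\log(1/\varepsilon)\ge C'I^{q+1}\log I.
$$

Here we used $R\log M=O(I^{q+1}\log I)$. For $C'$ large enough, this condition also ensures $S=2(\bar a/\eta)^q\le1/\varepsilon$. Taking the largest such $I$ gives

$$
K=I^{2q+1}\ge c\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{\frac{2q+1}{q+1}}.
$$

Since $q=T-2$, the exponent is $2-1/(T-1)$. This proves Theorem 5.3. □
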